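\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\varepsilon}
\newcommand{\xp}{\widehat{x}}
\newcommand{\yp}{\widehat{y}}
\newcommand{\zp}{\widehat{z}}
\newcommand{\dist}{\mathrm{dist}_\star}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of Last-iterate Convergence of Optimistic Gradient
Descent/Ascent in Discounted Zero-sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the decentralized algorithm of Wei, Lee, Zhang, and Luo for
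discounted zero-sum Markov games, and give a short proof of its two main
guarantees: convergence of the average duality gap and convergence of the last
iterate. The proof adds the current payoff to the usual potential of Optimistic
Gradient Descent/Ascent. This bounds each player's regret separately, so that
the critic can be analyzed first, by one scalar recursion, and the policies
afterwards, one state at a time. We allow inexact feedback and multiple
equilibria, and our bounds imply the original ones. We also make explicit a
Lipschitz condition on the learning rate that the original proof uses
implicitly, and show that both guarantees are false without it.
\end{abstract}

\section{Introduction}

Two-player zero-sum Markov games \citep{shapley} are the basic model of
competition in reinforcement learning. In this model one would like the players
to learn independently, and the policies they hold at the end to be close to an
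equilibrium. \citet{wei} achieve this by running Optimistic Gradient
Descent/Ascent (OGDA) at every state, on a matrix game supplied by a slowly
updated critic. Up to estimation error, they bound the average duality gap after
$T$ iterations by $\order(\sqrt{\log T/T})$, and the squared distance from the
last iterate to the equilibria by $\order(1/T)$.

Their analysis is long because its estimates form a cycle. The error of the
critic is bounded by the regrets of the players, the regrets are bounded by the
movement of the policies, and the movement is bounded by the error of the critic.
Resolving the cycle takes about twenty lemmas and four families of doubly indexed
weights.

Our main contribution is a proof without this cycle. We observe that one player
cannot keep moving much more than the other, since the payoff would otherwise
drift out of its range. This yields a single-step inequality for each player in
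which all movement has already been paid for. The rest follows from two
first-order recursions. The proof is given in full in
Appendices~\ref{app:notation}--\ref{app:combine}. It uses no weighted regrets and
no lemma of \citet{wei} as a black box. Its only outside inputs are Shapley's
theorem and Hoffman's error bound, both stated in Section~\ref{sec:prelim}.

One correction to the original statements is unavoidable. Their range of learning
rates does not depend on the number of actions, and with enough actions the
algorithm cycles inside that range. We therefore state the theorems with a
Lipschitz constant $L$. For the value of $L$ that the original proof uses, we
cover the whole original range. For general $L$, our condition is sharp up to a
universal constant (Section~\ref{sec:rate}).

\subsection{Related Work}

OGDA goes back to \citet{popov}, and its standard regret analysis is in
\citet{rakhlin}. The learning rate of the critic comes from \citet{jin}.
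Subsequent last-iterate results for Markov games use other algorithms, based on
entropy regularization \citep{cen}, on switching between two methods
\citep{song}, or on regularized bandit updates \citep{cai,yzhang}. We know of no
other proof of the two theorems considered here. The closest analyses are the
following.

\paragraph{Comparison with \citet{wei,weilinear}}
We keep three ideas from these papers: small steps certify a small duality gap;
the gap dominates the distance to the equilibria (see also \citealp{gilpin}); and
the gaps at individual states control the gap of the Markov game. We replace
everything that couples the policies to the critic, namely Steps 3--5 of
\citet{wei}, the smoothing over time, and the lemmas on auxiliary coefficients.

\paragraph{Comparison with \citet{rzhang} and \citet{yang}}
These works study the average policy of optimistic follow-the-regularized-leader
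in finite-horizon games. Like \citet{yang}, we bound the change of the game
matrix simply by the critic's learning rate, and we prove an $\order(1/t)$ bound
on the critic's error. Their proof still passes through the cycle above: the sum
of the two weighted regrets is nonnegative up to the critic's error, which bounds
the movement, which in turn bounds each regret. We need neither this argument nor
its lemmas on weights.

\paragraph{Comparison with other potential arguments}
For time-varying matrix games, \citet{mzhang} and \citet{ana23} also control the
movement through the sum of regrets against exact or approximate equilibria.
Using the payoff to control movement is familiar from potential games
\citep{ana22}, and an energy containing the bilinear payoff appears in the
analysis of alternating gradient descent/ascent by \citet{bailey}. We have not
seen the payoff used, as it is here, to charge one player's movement to the
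opponent under projected OGDA.

\section{Preliminaries}\label{sec:prelim}

A game has a finite state set $\calS$, finite action sets $\calA$ and $\calB$, a
payment $\sigma(s,a,b)\in[0,1]$ from Player 1 to Player 2, a transition kernel
$p$, and a discount factor $\gamma\in[\frac12,1)$. Stationary policies are
written $x=\{x^s\}_s$ and $y=\{y^s\}_s$, where $x^s$ and $y^s$ lie in the
simplices $\Delta_\calA$ and $\Delta_\calB$, and $z^s=(x^s,y^s)$. Let $V^s_{x,y}$
be the expected discounted payment starting from $s$, and let
$V_\star^s=\min_x\max_yV^s_{x,y}$. For $V\in\mathbb{R}^\calS$ define the matrix
\[
Q^s[V](a,b)=\sigma(s,a,b)+\gamma\,\E_{s'\sim p(\cdot|s,a,b)}[V^{s'}].
\]
Then $V^s_{x,y}=x^{s\top}Q^s[V_{x,y}]y^s$, and $Q^s_\star:=Q^s[V_\star]$ has
entries in $[0,\frac1{1-\gamma}]$. The norm $\|\cdot\|$ is Euclidean for vectors
and is the largest absolute entry for matrices. Euclidean projection is denoted
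by $\Pi$.

\paragraph{Equilibria}
By Shapley's theorem \citep{shapley,filar}, the matrix game $Q_\star^s$ has value
$V_\star^s$, and a stationary policy is optimal from all states exactly when it
plays an optimal strategy of $Q_\star^s$ at every $s$. Let $\calX_\star^s$ and
$\calY_\star^s$ be the sets of these optimal strategies. We write $\dist(x^s)$,
$\dist(y^s)$, and $\dist(z^s)$ for the distances to $\calX_\star^s$,
$\calY_\star^s$, and $\calX_\star^s\times\calY_\star^s$. The duality gap at $s$ is
\[
\Delta(z^s)=\max_{y'\in\Delta_\calB}x^{s\top}Q_\star^sy'
-\min_{x'\in\Delta_\calA}x'^\top Q_\star^sy^s .
\]

\paragraph{The constant $C$}
As in \citet{wei}, $C>0$ denotes any constant such that
\begin{equation}\label{eq:C}
\Delta(z^s)\ge C\,\dist(z^s)\qquad\text{for all $s$ and $z^s$}.
\end{equation}
One exists by the bound of \citet{hoffman}: for a feasible finite system of
linear inequalities, the distance from a point to the solution set is at most a
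constant times its largest violation. Indeed, $\calX_\star^s$ and $\calY_\star^s$
are cut out of the simplices by $Q_\star^{s\top}x\le V_\star^s\mathbf 1$ and
$Q_\star^sy\ge V_\star^s\mathbf 1$, and the largest violations of these two
systems add up to $\Delta(z^s)$.

If all policies are optimal, the theorems below are trivial. Otherwise
\eqref{eq:C} forces $C\le\frac1{1-\gamma}$, which we assume from now
on.\footnote{By convexity, some pure action is not optimal, say
$e_a\notin\calX_\star^s$; the case of Player 2 is symmetric. Let $x_\star$ be the
projection of $e_a$ onto $\calX_\star^s$ and let $y_\star\in\calY_\star^s$. Then
$\Delta(e_a,y_\star)\le\max_{y'}(e_a-x_\star)^\top Q_\star^sy'
\le\frac{1-x_\star(a)}{1-\gamma}\le\frac{\dist(e_a)}{1-\gamma}$.}

\section{Algorithm and Main Results}

Throughout, $H=\frac2{1-\gamma}\ge4$ and $\alpha_t=\frac{H+1}{H+t}$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
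\textbf{Algorithm 1} \citep{wei}. Fix $\eta>0$ and $\err\ge0$. At each state $s$,
start from arbitrary $\xp_1^s=x_1^s\in\Delta_\calA$ and
$\yp_1^s=y_1^s\in\Delta_\calB$, and from $V_0^s=0$.

For $t=1,2,\dots$ and each $s$, let $Q_t^s=Q^s[V_{t-1}]$, receive any estimates
with
\[
\|\ell_t^s-Q_t^sy_t^s\|\le\err,\qquad
\|r_t^s-Q_t^{s\top}x_t^s\|\le\err,\qquad
|\rho_t^s-x_t^{s\top}Q_t^sy_t^s|\le\err,
\]
and set
\begin{align*}
\xp_{t+1}^s&=\Pi_{\Delta_\calA}\{\xp_t^s-\eta\ell_t^s\},&
x_{t+1}^s&=\Pi_{\Delta_\calA}\{\xp_{t+1}^s-\eta\ell_t^s\},\\
\yp_{t+1}^s&=\Pi_{\Delta_\calB}\{\yp_t^s+\eta r_t^s\},&
y_{t+1}^s&=\Pi_{\Delta_\calB}\{\yp_{t+1}^s+\eta r_t^s\},\\
V_t^s&=(1-\alpha_t)V_{t-1}^s+\alpha_t\rho_t^s.
\end{align*}
\end{minipage}}
\end{center}

Let $R=\frac{1+\err}{1-\gamma}$, which bounds the entries of every $Q_t^s$
(Appendix~\ref{app:notation}). Let $L\ge0$ be any number such that, for all $s$,
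$t$, $x,x'\in\Delta_\calA$, and $y,y'\in\Delta_\calB$,
\begin{equation}\label{eq:L}
|(x-x')^\top Q_t^s(y-y')|\le L\,\|x-x'\|\,\|y-y'\|.
\end{equation}
The choice $L=R\sqrt{|\calA||\calB|}$ is valid in every game. We take the learning
rate to satisfy
\begin{equation}\label{eq:eta}
\eta R\le1\qquad\text{and}\qquad\eta L\le\tfrac1{256}.
\end{equation}
In both theorems, $\order(\cdot)$ hides only a universal constant.

\begin{theorem}[Average duality gap]\label{thm:avg}
Under \eqref{eq:eta}, for every $T\ge2$,
\[
\frac1T\sum_{t=1}^T\max_{s,x',y'}\bigl(V^s_{\xp_t,y'}-V^s_{x',\yp_t}\bigr)
=\order\Biggl(\frac{\sqrt{|\calS|}}{\eta(1-\gamma)^2}\sqrt{\frac{\log T}T}
+\frac{\sqrt{|\calS|\,\err}}{\sqrt\eta\,(1-\gamma)^{3/2}}\Biggr).
\]
\end{theorem}

\begin{theorem}[Last iterate]\label{thm:last}
Under \eqref{eq:eta}, for every $T\ge1$, the pair $\zp_T^s=(\xp_T^s,\yp_T^s)$
satisfies
\[
\max_{s}\dist^2(\zp_T^s)
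=\order\biggl(\frac1{\eta^2C^2(1-\gamma)^2T}+\frac{\err}{\eta C^2(1-\gamma)}\biggr).
\]
\end{theorem}

Theorems 1 and 2 of \citet{wei} have the right-hand sides
\[
\order\Biggl(\frac{|\calS|}{\eta(1-\gamma)^2}\sqrt{\frac{\log T}T}
+\frac{|\calS|\sqrt\err}{\sqrt\eta(1-\gamma)^2}\Biggr)
\quad\text{and}\quad
\order\biggl(\frac{|\calS|^2}{\eta^4C^4(1-\gamma)^4T}
+\frac\err{\eta C^2(1-\gamma)^3}\biggr),
\]
the second for the average over states. Since $\eta C\le\eta R\le1$, our bounds
imply both.

\subsection{The Learning Rate}\label{sec:rate}

\citet{wei} assume $\eta\le10^{-4}\sqrt{(1-\gamma)^5/|\calS|}$ and
$\err\le\frac1{1-\gamma}$, which give $\eta R\le2\cdot10^{-4}$. The first proof in
their Appendix~B then uses the inequality
$\|Q_{t-1}^s(y_t^s-y_{t-1}^s)\|\le\frac1{1-\gamma}\|y_t^s-y_{t-1}^s\|$, that is,
the Lipschitz constant $L=\frac1{1-\gamma}$. With this $L$, their entire parameter
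range satisfies \eqref{eq:eta}. However, $\frac1{1-\gamma}$ is the scale of the
entries of the matrix, and the spectral norm can be much larger. Dividing their
bound on $\eta$ by $\sqrt{|\calA||\calB|}$ gives \eqref{eq:eta} in every game. The
next proposition, proved in Appendix~\ref{app:cycle}, shows that the condition on
$\eta L$ cannot be dropped, nor relaxed by more than a constant factor.

\begin{proposition}\label{prop:cycle}
For every $\gamma$ and every $\eta\in(0,1]$, there are a one-state game with
$\eta L\le3$ and an initialization for which the policies of Algorithm 1 with
$\err=0$ cycle through four pairs, each with duality gap $\frac1{1-\gamma}$ in the
Markov game.
\end{proposition}

\subsection{Estimation and Rationality}

Our theorems accept arbitrary $\err$-accurate estimates, so they apply to any
sampling scheme that produces them. We do not revisit the construction of such
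schemes. As for rationality, \citet{wei} reduce play against a stationary opponent
to self-play in a game with $|\calB|=1$. There \eqref{eq:L} holds with $L=0$, so
their rationality guarantee follows from Theorems~\ref{thm:avg} and~\ref{thm:last}
with its original range of $\eta$.

\section{Analysis Overview}

This section is informal, and the appendices do not rely on it. We fix a state,
omit it from the notation, and take $\err=0$. Let $u_t=\|\xp_{t+1}-\xp_t\|$ and
$v_t=\|\yp_{t+1}-\yp_t\|$ be the step lengths of the players, and let
$\Gamma_t=\max_s\|Q_t^s-Q_\star^s\|$.

\paragraph{Review for matrix games}
The usual regret bound for Player 1 has a negative term in $u_t^2$, and a small
positive term that involves the steps of both players. A negative term in $v_t^2$
is missing. It is normally borrowed from the regret bound of Player 2, which
requires a lower bound on that player's regret. In a Markov game the lower bound
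costs $\Gamma_t$, and this creates the cycle.

\paragraph{Step 1 (Appendix~\ref{app:step1}): A single-step inequality for each player.}
We take the missing term from the payoff $\xp^\top Q\yp$ instead. Up to small
errors, the step of Player 2 raises the payoff by at least $v_t^2/\eta$. The step
of Player 1 lowers it by at most $u_{t-1}u_t/\eta$, by the optimality condition of
her \emph{previous} projection. Putting a small multiple of the payoff into her
potential therefore trades part of the negative term in $u_t^2$ for one in
$v_t^2$. We obtain potentials $\Phi_t^+,\Phi_t^-\in[0,2]$, one per player, with
\begin{equation}\label{eq:informal}
\pm\eta(\rho_t-V_\star)\le\Phi_t^\pm-\Phi_{t+1}^\pm-\Omega(u_t^2+v_t^2)
+\eta\Gamma_t+\order(\alpha_t).
\end{equation}

\paragraph{Step 2 (Appendix~\ref{app:step2}): Bounding $\Gamma_t$.}
The coefficient of $\eta\Gamma_t$ in \eqref{eq:informal} is exactly one, so the
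contraction due to discounting survives. The largest value of
$\pm\eta(V_{t-1}-V_\star)+\alpha_t\Phi_t^\pm$, over states and signs, shrinks by
the factor $1-(1-\gamma)\alpha_t$ up to an error $\order(\alpha_t^2)$. Hence
$\eta\Gamma_t=\order(H\alpha_t)$.

\paragraph{Step 3 (Appendix~\ref{app:step3}): Descent at each state.}
When the two inequalities in \eqref{eq:informal} are added, the left-hand sides
cancel and so do the payoff terms. What remains is a potential
$\Psi_t\ge\dist^2(\zp_t)$ that drops by $\Omega(\eta^2\Delta^2(\zp_{t+1}))$, up to
the error $\order(H\alpha_t)$ from Step 2.

\paragraph{Combining all steps (Appendix~\ref{app:combine}).}
Summing the descent inequality over $t$ gives Theorem~\ref{thm:avg}. With
\eqref{eq:C}, the same inequality becomes a contraction and gives
Theorem~\ref{thm:last}.

\section{Conclusion and Future Directions}

Once the payoff is part of the potential, the critic and the policies of
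Algorithm 1 can be analyzed one after the other. This shortens the proof, and it
removes the number of states from both the learning rate and the last-iterate
bound. We have not tried to improve the dependence on $T$. Step 1 relies on
Euclidean projections, and it would be interesting to find its analogue for other
regularizers.

\appendix

\section{Notations}\label{app:notation}

In Appendices~\ref{app:notation}--\ref{app:combine} we assume \eqref{eq:eta}.
Statements hold for every state and every $t\ge1$, and the superscript $s$ is
omitted when only one state is involved. Set $\zp_{-1}=\zp_0=z_0=\zp_1$, and let
$Q_0$, $\ell_0$, and $r_0$ be zero. The four policy updates and the accuracy
bounds on $\ell_t$ and $r_t$ then also hold at $t=0$. Define
\begin{gather*}
u_t=\|\xp_{t+1}-\xp_t\|,\qquad v_t=\|\yp_{t+1}-\yp_t\|,\qquad
m_t=\sqrt{u_t^2+v_t^2},\qquad M_t=\sqrt{m_t^2+m_{t-1}^2+m_{t-2}^2},\\
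\Gamma_t=\max_s\|Q_t^s-Q_\star^s\|,\qquad \Delta_t=\Delta(\zp_t),\qquad
\xi_t=\alpha_t+\eta\err .
\end{gather*}

\paragraph{Simple facts about the matrices}
If $\max_s|V_{t-1}^s|\le R$, then $\|Q_t\|\le1+\gamma R$ and
$|\rho_t|\le1+\gamma R+\err=R$. By induction, $\|Q_t\|$, $|\rho_t|$, and $|V_t|$
never exceed $R$. For $t\ge2$ this gives
$\|Q_t-Q_{t-1}\|\le\max_s|V^s_{t-1}-V^s_{t-2}|\le2R\alpha_{t-1}\le3R\alpha_t$.
Since also $\|Q_1-Q_0\|\le R=R\alpha_1$, we have
\begin{equation}\label{eq:drift}
\eta\|Q_t\|\le1,\qquad\eta\|Q_t-Q_{t-1}\|\le3\alpha_t .
\end{equation}

\paragraph{Simple facts about the iterates}
The points $z_t$ and $\zp_t$ are obtained from $\zp_t$ and $\zp_{t-1}$ by the same
translation and projection. Projections are nonexpansive, so
$\|z_t-\zp_t\|\le m_{t-1}$; this also holds at $t=0$. The triangle inequality then
bounds the three distances below by $m_t+m_{t-1}$, $m_{t-1}+m_{t-2}$, and
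$2m_{t-1}+m_{t-2}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:near}
\|\zp_{t+1}-z_t\|\le\sqrt2M_t,\qquad\|\zp_t-z_{t-1}\|\le\sqrt2M_t,\qquad
\|z_t-z_{t-1}\|\le\sqrt5M_t .
\end{equation}

\section{Proof for Step 1: A Single-Step Inequality for Each Player}\label{app:step1}

We first write the optimality condition of a projection in terms of $Q_t$.

\begin{lemma}\label{lem:proj}
Let $\tau\in\{t-1,t\}$, $x,x'\in\Delta_\calA$, and $y,y'\in\Delta_\calB$. Put
$x^+=\Pi_{\Delta_\calA}\{x-\eta\ell_\tau\}$ and
$y^+=\Pi_{\Delta_\calB}\{y+\eta r_\tau\}$. Then
\begin{align}
\eta(x^+-x')^\top Q_ty&\le\inner{x-x^+,x^+-x'}
+\eta L\|x^+-x'\|\|y-y_\tau\|+6\xi_t,\label{eq:px}\\
\eta x^\top Q_t(y'-y^+)&\le\inner{y-y^+,y^+-y'}
+\eta L\|y^+-y'\|\|x-x_\tau\|+6\xi_t.\label{eq:py}
\end{align}
\end{lemma}

\begin{proof}
Write $Q_ty=\ell_\tau+Q_t(y-y_\tau)+(Q_t-Q_\tau)y_\tau+(Q_\tau y_\tau-\ell_\tau)$
and take the inner product with $\eta(x^+-x')$. The first term is at most
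$\inner{x-x^+,x^+-x'}$ by the optimality of the projection. The second is bounded
by \eqref{eq:L}. The third is at most $6\alpha_t$ by \eqref{eq:drift} and
$\|x^+-x'\|_1\le2$. The fourth is at most $\sqrt2\eta\err$. The proof of
\eqref{eq:py} is the same.
\end{proof}

Define the scaled payoff $w_t$, a memory term $\theta_t$, and the two potentials:
\begin{gather*}
w_t=\eta\,\xp_t^\top Q_{t-1}\yp_t,\qquad
\theta_t=\tfrac1{32}(3m_{t-1}^2+m_{t-2}^2),\\
\Phi_t^+=\tfrac12\dist^2(\xp_t)+\theta_t+\tfrac18(1-w_t),\qquad
\Phi_t^-=\tfrac12\dist^2(\yp_t)+\theta_t+\tfrac18(1+w_t).
\end{gather*}
A simplex has diameter at most $\sqrt2$, and $|w_t|\le1$. Hence
$\theta_t\le\frac12$ and $0\le\Phi_t^\pm\le2$. The memory term is chosen so that
\begin{equation}\label{eq:theta}
-\tfrac18m_t^2+\tfrac1{32}m_{t-1}^2=\theta_t-\theta_{t+1}-\tfrac1{32}M_t^2 .
\end{equation}

\begin{lemma}[Key lemma]\label{lem:key}
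For either sign,
\[
\pm\eta(\rho_t-V_\star)\le\Phi_t^\pm-\Phi_{t+1}^\pm-\tfrac1{64}M_t^2
+\eta\Gamma_t+15\xi_t .
\]
\end{lemma}

\begin{proof}
Let $x_\star$ be the point of $\calX_\star$ nearest to $\xp_t$.
Lemma~\ref{lem:proj} and \eqref{eq:near} give
\begin{align}
\eta(\xp_{t+1}-x_\star)^\top Q_ty_t
&\le\tfrac12\bigl(\dist^2(\xp_t)-\dist^2(\xp_{t+1})-u_t^2\bigr)+6\xi_t,\label{eq:a}\\
\eta(x_t-\xp_{t+1})^\top Q_ty_t
&\le\tfrac14u_t^2+\sqrt{10}\,\eta LM_t^2+6\xi_t,\label{eq:b}\\
\eta(\xp_t-\xp_{t+1})^\top Q_t\yp_t
&\le u_t^2+\tfrac14u_{t-1}^2+\sqrt2\,\eta LM_t^2+6\xi_t,\label{eq:c}\\
\eta\,\xp_{t+1}^\top Q_t(\yp_t-\yp_{t+1})
&\le-v_t^2+\sqrt2\,\eta LM_t^2+6\xi_t.\label{eq:d}
\end{align}
The table lists the projection used in each line, and the treatment of the inner
product $\inner{f,g}$ in Lemma~\ref{lem:proj}. In \eqref{eq:a} we also used
$\|\xp_{t+1}-x_\star\|\ge\dist(\xp_{t+1})$.
\begin{center}
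\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllll}
 & step & $\tau$ & test point & inner product\\ \hline
\eqref{eq:a} & $\xp_t\mapsto\xp_{t+1}$ & $t$ & $x'=x_\star$
 & $\inner{f,g}=\frac12(\|f+g\|^2-\|g\|^2-\|f\|^2)$\\
\eqref{eq:b} & $\xp_t\mapsto x_t$ & $t-1$ & $x'=\xp_{t+1}$
 & $\inner{f,g}\le\frac14\|f+g\|^2$\\
\eqref{eq:c} & $\xp_{t-1}\mapsto\xp_t$ & $t-1$ & $x'=\xp_{t+1}$
 & $\inner{f,g}\le\|g\|^2+\frac14\|f\|^2$\\
\eqref{eq:d} & $\yp_t\mapsto\yp_{t+1}$ & $t$ & $y'=\yp_t$
 & $\inner{f,g}=-\|g\|^2$, as $f=-g$
\end{tabular}
\end{center}

Add the four inequalities with weights $1,1,\frac18,\frac18$. The left-hand side
becomes
\[
\eta\bigl(x_t^\top Q_ty_t-x_\star^\top Q_ty_t\bigr)
+\tfrac18\bigl(\eta\,\xp_t^\top Q_t\yp_t-w_{t+1}\bigr)
\ \ge\ \eta(\rho_t-V_\star-\Gamma_t)+\tfrac18(w_t-w_{t+1})-\xi_t,
\]
where we used $x_t^\top Q_ty_t\ge\rho_t-\err$,
$x_\star^\top Q_\star y_t\le V_\star$, and \eqref{eq:drift}. Since
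$(\sqrt{10}+\frac{\sqrt2}4)\eta L\le4\eta L\le\frac1{64}$, the right-hand side is
at most
\[
\tfrac12\dist^2(\xp_t)-\tfrac12\dist^2(\xp_{t+1})
-\tfrac18m_t^2+\tfrac1{32}m_{t-1}^2+\tfrac1{64}M_t^2+14\xi_t .
\]
Substituting \eqref{eq:theta} proves the claim with the sign $+$. For the sign
$-$, exchange the players. This replaces
$(Q_t,Q_\star,\ell_t,r_t,\rho_t,V_\star,w_t)$ by
$(-Q_t^\top,-Q_\star^\top,-r_t,-\ell_t,-\rho_t,-V_\star,-w_t)$, swaps
\eqref{eq:px} with \eqref{eq:py}, and preserves \eqref{eq:drift} and
\eqref{eq:near}.
\end{proof}

\section{Proof for Step 2: Bounding $\Gamma_t$}\label{app:step2}

\begin{lemma}\label{lem:critic}
$\eta\Gamma_t\le17H\xi_t$.
\end{lemma}

\begin{proof}
Let $W_t$ be the maximum of $\pm\eta(V_{t-1}-V_\star)+\alpha_t\Phi_t^\pm$ over all
states and both signs. As $\Phi_t^\pm\ge0$,
\[
\eta\Gamma_t\le\gamma\eta\max_s|V_{t-1}^s-V_\star^s|\le\gamma W_t .
\]
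For any state and sign, the update of the critic, $\alpha_{t+1}\le\alpha_t$, and
Lemma~\ref{lem:key} give
\begin{align*}
\pm\eta(V_t-V_\star)+\alpha_{t+1}\Phi_{t+1}^\pm
&\le(1-\alpha_t)\bigl[\pm\eta(V_{t-1}-V_\star)\bigr]
+\alpha_t\bigl[\pm\eta(\rho_t-V_\star)+\Phi_{t+1}^\pm\bigr]\\
&\le(1-\alpha_t)\bigl[W_t-\alpha_t\Phi_t^\pm\bigr]
+\alpha_t\bigl[\Phi_t^\pm+\gamma W_t+15\xi_t\bigr]\\
&=(1-2\alpha_t/H)W_t+\alpha_t^2\Phi_t^\pm+15\alpha_t\xi_t .
\end{align*}
Since $\alpha_t\Phi_t^\pm\le2\xi_t$, we get
$W_{t+1}\le(1-2\alpha_t/H)W_t+17\alpha_t\xi_t$.

We show $W_t\le17H\xi_t$ by induction. First, $W_1\le\eta R+2\le3$. If the bound
holds at $t$, then
\[
W_{t+1}\le17H(1-\alpha_t/H)\xi_t\le17H\xi_{t+1},
\]
because
$\frac{\xi_{t+1}}{\xi_t}\ge\frac{\alpha_{t+1}}{\alpha_t}
=1-\frac1{H+t+1}\ge1-\frac{\alpha_t}H$.
\end{proof}

\section{Proof for Step 3: Descent at Each State}\label{app:step3}

Define $\Psi_t=\dist^2(\zp_t)+4\theta_t=2(\Phi_t^++\Phi_t^-)-\frac12$, which lies
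in $[0,6]$.

\begin{lemma}\label{lem:descent}
$\Psi_{t+1}\le\Psi_t-\frac1{160}\bigl(\eta^2\Delta_{t+1}^2+4\theta_{t+1}\bigr)
+84H\xi_t$.
\end{lemma}

\begin{proof}
Add the two inequalities of Lemma~\ref{lem:key} and multiply by $2$. By
Lemma~\ref{lem:critic} and $H\ge4$,
\begin{equation}\label{eq:sum}
\Psi_{t+1}\le\Psi_t-\tfrac1{16}M_t^2+4\eta\Gamma_t+60\xi_t
\le\Psi_t-\tfrac1{16}M_t^2+83H\xi_t .
\end{equation}
Next apply Lemma~\ref{lem:proj} to the steps $\xp_t\mapsto\xp_{t+1}$ and
$\yp_t\mapsto\yp_{t+1}$, with arbitrary $x'$ and $y'$. By \eqref{eq:near}, each of
$\eta(\xp_{t+1}-x')^\top Q_t\yp_{t+1}$ and $\eta\,\xp_{t+1}^\top Q_t(y'-\yp_{t+1})$
is at most $(\sqrt2+2\eta L)M_t+6\xi_t$. Add the two bounds, replace $Q_t$ by
$Q_\star$, and maximize over $x'$ and $y'$:
\[
\eta\Delta_{t+1}\le3M_t+12\xi_t+2\eta\Gamma_t\le3M_t+37H\xi_t .
\]
Multiply by $\eta\Delta_{t+1}\in[0,1]$ and use
$3M_t\cdot\eta\Delta_{t+1}\le\frac92M_t^2+\frac12\eta^2\Delta_{t+1}^2$. This gives
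$\eta^2\Delta_{t+1}^2\le9M_t^2+74H\xi_t$. As $4\theta_{t+1}\le M_t^2$, we obtain
\[
\tfrac1{160}\bigl(\eta^2\Delta_{t+1}^2+4\theta_{t+1}\bigr)
\le\tfrac1{16}M_t^2+H\xi_t,
\]
and the lemma follows from \eqref{eq:sum}.
\end{proof}

\section{Combining the Lemmas}\label{app:combine}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Sum Lemma~\ref{lem:descent} over $t<T$. Since $\Psi_1\le6$, $\eta\Delta_1\le1$,
and $\sum_{t\le T}\alpha_t=\order(H\log T)$, every state satisfies
\begin{equation}\label{eq:sq}
\frac1T\sum_{t=1}^T(\Delta_t^s)^2
=\order\biggl(\frac{H^2\log T}{\eta^2T}+\frac{H\err}\eta\biggr).
\end{equation}
To pass to the Markov game, fix $t$ and a policy $y'$, and let
$D=\max_s(V^s_{\xp_t,y'}-V_\star^s)$. For every $s$,
\[
V^s_{\xp_t,y'}-V_\star^s
=\xp_t^{s\top}\bigl(Q^s[V_{\xp_t,y'}]-Q_\star^s\bigr)y'^s
+\bigl(\xp_t^{s\top}Q_\star^sy'^s-V_\star^s\bigr)\le\gamma D+\Delta_t^s .
\]
Thus $D\le\frac1{1-\gamma}\max_s\Delta_t^s$. By symmetry, the same bound holds for
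$\max_s(V_\star^s-V^s_{x',\yp_t})$. By Cauchy--Schwarz, the average in the theorem
is at most
\[
\frac HT\sum_{t=1}^T\max_s\Delta_t^s
\le H\biggl(\sum_s\frac1T\sum_{t=1}^T(\Delta_t^s)^2\biggr)^{1/2},
\]
and \eqref{eq:sq} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Let $c=\eta^2C^2/160$. By \eqref{eq:C} and $\eta C\le1$, we have
$\eta^2\Delta_{t+1}^2+4\theta_{t+1}\ge\eta^2C^2\Psi_{t+1}$. So
Lemma~\ref{lem:descent} gives
\[
(1+c)\Psi_{t+1}\le\Psi_t+84H\xi_t .
\]
Iterate this from $k=\lceil T/2\rceil$. For $t\ge k$ we have
$\xi_t\le\xi_k\le\frac{2(H+1)}T+\eta\err$. Also
$(1+c)^{T-k}\ge1+c(T-k)\ge cT/2$. Therefore, at every state,
\[
\dist^2(\zp_T)\le\Psi_T\le\frac6{(1+c)^{T-k}}+\frac{84H\xi_k}c
=\order\biggl(\frac{H^2}{\eta^2C^2T}+\frac{H\err}{\eta C^2}\biggr).\qedhere
\]
\end{proof}

\section{Analysis of the Learning-Rate Condition}\label{app:cycle}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
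The game is matching pennies with each action copied $n=\lceil2/\eta\rceil$ times.
Let $h\in\{\pm1\}^{2n}$ have $n$ entries of each sign, and let
$\sigma(a,b)=\frac12(1+h_ah_b)$. With one state, $Q_t$ is $\frac12hh^\top$ plus a
multiple of the all-ones matrix. Hence \eqref{eq:L} holds with $L=n$, and
$2\le\eta n\le3$.

For real $k$ put $\pi_k=(\mathbf 1+kh)/(2n)$. When $|k|\ge1$, the projection of
$\pi_k$ onto the simplex is $\pi_{\operatorname{sign}(k)}$, and adding a multiple
of $\mathbf 1$ to $\pi_k$ does not change this projection. Suppose that
$\xp_t=x_t=\pi_i$ and $\yp_t=y_t=\pi_j$ with $i,j\in\{\pm1\}$. Up to multiples of
$\mathbf 1$, we have $\ell_t=\frac j2h$ and $r_t=\frac i2h$. Since $\eta n\ge2$,
\[
\xp_{t+1}=\Pi\{\pi_{i-\eta nj}\}=\pi_{-j},\qquad
x_{t+1}=\Pi\{\pi_{-j-\eta nj}\}=\pi_{-j},
\]
and likewise $\yp_{t+1}=y_{t+1}=\pi_i$. Started at $(\pi_1,\pi_1)$, the policies
thus follow the four-cycle $(i,j)\mapsto(-j,i)$. A best response to $\pi_i$ earns
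$1$ in every round, and a best response to $\pi_j$ pays $0$. The duality gap is
therefore $\frac1{1-\gamma}$ at all times. In particular, none of the four pairs
is an equilibrium, so neither the average gap nor the distance to the equilibria
tends to zero.
\end{proof}

\end{document}
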